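# Sampling Theorems for Tree-Sparse Signals with Non-Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Signals supported on rooted $k$-node sub-trees of a binary tree form a union of $k$-dimensional subspaces. If the tree is complete and has more than $k$ non-leaf nodes, exactly $2k-1$ linear measurements are needed to tell all such signals apart. We show that the exact number of *continuous* measurements is $\lfloor 3k/2\rfloor$.

More generally, consider $J$ channels with a common support in a forest that has finitely many roots, bounded degree and no leaves. The exact number is then $(J+1)k-\tau$, where $\tau$ is the least size of a rooted set which, together with its boundary, has more than $k$ nodes. This number is attained by a bi-Lipschitz map that is linear in the coefficients and their magnitudes. On bounded sets it is also attained by a one to one polynomial map. With a factor $1+\epsilon$ more measurements, the distortion can be bounded in terms of $\epsilon$, the degree and the ratio of the number of roots to $k$. In particular, about $(3/2+\epsilon)k$ piecewise linear measurements sample the binary tree model with a distortion that depends only on $\epsilon$. For $\epsilon<1/2$ and large $k$, no linear map with so few rows is even one to one.

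**Index Terms**

Compressed sensing, unions of subspaces, tree sparsity, non-linear measurements, embedding dimension

## I. INTRODUCTION

### A. Sampling a union of subspaces

Compressed sensing [1], [2] uses the structure of a signal to reduce the number of measurements. A general way to express such structure is to assume that the signal lies in a union $\mathcal A$ of low-dimensional subspaces. For linear measurements, the least number that determines every signal is known from the work of Lu and Do [3] and of Blumensath and Davies [4]. It is the largest dimension $k_{\max}$ of a sum of two of the subspaces.

Blumensath and Davies were guided by an embedding theorem for smooth maps [5]. They remark in [4, Section II-A] that this theorem points towards non-linear measurements, although their own theorems concern linear ones. They also single out the tree model of La and Do [6], which they show can be sampled stably with $O(k)$ measurements in any ambient dimension.

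Later work supplied algorithms [7] and explicit constants [8] for the tree model. These results concern linear maps and so cannot go below $k_{\max}$. Non-linear measurements have been studied as perturbations of linear ones [9] and as Lipschitz encoders [10]. For unstructured sparse vectors and fixed distortion, they do not improve the order of the number of measurements [11].

In this paper we determine how much non-linearity can save in the tree model.

### B. The tree model

Fix a forest with $n<\infty$ roots in which every node has at least one and at most $d$ children. The forest is therefore infinite. Finite complete trees are treated in Section IV.

A set $Q$ of nodes is *rooted* if it contains the parent of each of its non-root elements. The empty set is rooted. The *boundary* $\partial Q$ consists of the nodes outside $Q$ that are roots or have their parent in $Q$.

A signal $x$ assigns a vector $x_u\in\mathbb R^J$ to each node $u$. For $k\ge1$, the model is

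$$\mathcal A=\bigcup_{T\text{ rooted},\ |T|=k}\{x:\ x_u=0\text{ for all }u\notin T\}.\tag{1}$$

It is a finite union of subspaces of dimension $Jk$. The case $J=1$ is the usual tree model. Larger $J$ describes several channels with a common support, and a measurement may then combine different channels.

*Definition: (core number)* The core number of the model is

$$\tau=\min\{|Q|:\ Q\text{ rooted},\ |Q|+|\partial Q|\ge k+1\}.\tag{2}$$

A finite rooted set has non-empty boundary, so $0\le\tau\le k$. We write

$$\mu=(J+1)k-\tau.\tag{3}$$

### C. Contribution

Our first result is that $\mu$ is exactly the least number of continuous measurements that are one to one on $\mathcal A$. The main step is a construction that attains $\mu$ with measurements of the form

$$y=\Phi x+\Psi|x|,\tag{4}$$

where $|x|$ is the vector of node magnitudes. For a binary tree and $J=1$ this removes about a quarter of the measurements. The strongest earlier embedding theorem that we know of removes one measurement (see Section II-A).

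Our second result is that the saving is compatible with stability. With $(1+\epsilon)\mu$ measurements, a random map of the form (4) has a distortion bounded in terms of $\epsilon$, $d$ and $n/k$ alone.

We also settle what smooth maps can do for this model. They can be one to one with $\mu$ measurements. Below $k_{\max}$, however, such maps are non-generic and never have a Lipschitz inverse near the origin.

### D. Notation

The level of a node is $l(u)$, with roots at level $0$. We write $v\succeq u$ if $v$ equals $u$ or descends from it, and $\mathrm{ch}(u)$ for the set of children of $u$. Signals in $\mathcal A$ vanish outside the finite set $V$ of nodes of level less than $k$, so we regard $\mathcal A$ as a subset of $(\mathbb R^J)^V$.

The Euclidean norm is written $|\cdot|$ on $\mathbb R^J$ and $\|\cdot\|$ elsewhere. We put $t_+=\max(t,0)$. As in [4], $K_F$ and $K_I$ denote the Lipschitz constants of a map $f:\mathcal A\to\mathbb R^M$ and of its inverse. Their product is the *distortion*.

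### E. Paper overview

Section II reviews the relevant embedding theory and treats the cases $M\ge\mu$ and $M<\mu$. Section III studies stability. Section IV applies the results to sparse vectors and to finite trees. The proofs of the theorems are in the appendices.

## II. EXISTENCE OF CONTINUOUS ONE TO ONE MAPS

### A. Known embedding results

The linear case is as follows.

*Theorem 2.1 ([3], [4, Theorems 2.3 and 2.4]):* For a finite union of subspaces, almost all linear maps into $\mathbb R^M$ are one to one if $M\ge k_{\max}$, and none is if $M<k_{\max}$.

For the model (1), $k_{\max}=J\max|T\cup T'|$, where the maximum is over rooted sets of size $k$. The general theorem for smooth maps in [5] asks for more than $2Jk$ measurements, so it gives no improvement.

The closest work on non-linear embeddings comes from geometric group theory. Let $K$ be a simplicial complex of supports, the largest of size $k$. The corresponding union of coordinate subspaces is the cone over the *octahedralization* of $K$.

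Avramidi, Davis, Okun and Schreve [12] study the top-degree van Kampen obstruction of the octahedralization. They show that it is non-zero if $K$ is a flag complex with $H_{k-1}(K;\mathbb Z/2)\ne0$. If this homology group vanishes and $k\neq3$, their Theorem 5.1 embeds the union in $\mathbb R^{2k-1}$. For a tree with $k\ge5$, splitting off the root coordinate first gives $2k-2$. Davis, Le and Schreve [13] obtain related top-degree results for blocks of coordinates.

These results decide whether the last dimension can be removed. For trees of fixed degree, the answer turns out to lie a constant multiple of $k$ further down.

### B. The case $M\ge\mu$

Fix an infinite path $P$ that starts at a root and moves from parent to child. We call it the *spine*. Let $\lambda\ge3$, let $h\ge1$ be an integer, and put $H(u)=h(\lfloor l(u)/h\rfloor+2)$. For $u\notin P$ define

$$\psi_u(x)=\sum_{v\succeq u,\ l(v)<H(u)}\lambda^{2(l(v)-l(u))+1}\,|x_v|,\tag{5}$$

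and set

$$F_{\lambda,h}(x)=\big(x,\ (\psi_u(x))_{u\in V\setminus P}\big)\ \in\ Z:=(\mathbb R^J)^V\times\mathbb R^{V\setminus P}.\tag{6}$$

For any linear map $G:Z\to\mathbb R^M$, the composition $GF_{\lambda,h}$ has the form (4). The cut-off $H(u)$ has no effect when $h=k$, and it is needed only in Section III.

*Theorem 2.2:* Let $M\ge\mu$. For almost all linear maps $G:Z\to\mathbb R^M$ there is a $\lambda_0$ such that, for all $\lambda\ge\lambda_0$, the map $GF_{\lambda,k}$ is one to one and bi-Lipschitz on $\mathcal A$.

The proof is in Appendix I. It uses two properties of the difference between the feature vectors of two signals.

- At a node off the spine that belongs to only one of the two sub-trees, the difference in $x_u$ is negligible beside the difference in $\psi_u$.
- At any node off the spine, the differences in $\psi_c$ over the children $c$ nearly sum to zero.

Every such difference therefore makes a small angle with one of finitely many subspaces of dimension at most $\mu$. These subspaces do not depend on $\lambda$, so $G$ can be chosen first and $\lambda$ afterwards.

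Sending the two halves of a coordinate axis in nearly the same direction is akin to the treatment of doubled vertices in [12]. Sums over descendants are familiar as penalties in hierarchical sparse coding [14]. The saving here comes from the relation among siblings, and the spine is what makes the count exact.

The magnitudes in (4) are not smooth. If one gives up the Lipschitz inverse, they can be avoided.

*Theorem 2.3:* There is a polynomial map into $\mathbb R^\mu$, of degree at most $2k+1$, that is one to one on $\{x\in\mathcal A:\|x\|\le1\}$. There is a real analytic map into $\mathbb R^\mu$ that is one to one on all of $\mathcal A$.

The proof is in Appendix II. By scaling, the first statement applies to every bounded subset of $\mathcal A$.

### C. The case $M<\mu$

We state the converse in a form that records which nodes it uses.

*Theorem 2.4:* Let $Q$ be rooted with $|Q|\le k$, and put $s=k-|Q|$. Let $v_0,\dots,v_s,w_1,\dots,w_s$ be distinct nodes such that each $v_i$ lies in $\partial Q$, and each $w_i$ is a child of $v_i$ or lies in $\partial Q$. Let $\mathcal A'$ consist of the signals in $\mathcal A$ supported on $Q$ and these $2s+1$ nodes. If a continuous map into $\mathbb R^M$ is one to one on a neighbourhood of $0$ in $\mathcal A'$, then

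$$M\ge(J+1)k-|Q|.$$

The proof, in Appendix III, adapts the Borsuk–Ulam approach to the van Kampen–Flores theorem [15]. Passing to the boundary of $Q$ is analogous to the use of links in [12, Section 6]. The additional point is that a boundary node and one of its children can stand in for two boundary nodes. Without this, the argument would give only about $4k/3$ for the binary tree.

Take a set $Q$ attaining (2). It has at least $s+1$ boundary nodes, and each of them has a child. Theorems 2.2 and 2.4 then give the main result.

*Corollary 2.5:* A continuous one to one map $\mathcal A\to\mathbb R^M$ exists if and only if $M\ge(J+1)k-\tau$.

## III. STABILITY OF THE INVERSE MAP

Suppose that $y=f(x)+e$ and that $\hat x\in\mathcal A$ fits $y$ at least as well as $x$ does. Then $\|\hat x-x\|\le2K_I\|e\|$. Theorem 2.2 makes $K_I$ finite, but allows the distortion to grow with $k$. We now remove this dependence.

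### A. A sufficient condition for bounded distortion

*Theorem 3.1:* Let $0<\epsilon\le1$ and $M\ge(1+\epsilon)\mu$. Put

$$\gamma=1+\ln(d+n/k),\qquad h=\lceil4/\epsilon\rceil,\qquad\lambda=8e^{36\gamma/\epsilon}.$$

Let $G$ have independent normal entries with mean $0$ and variance $1/M$. With probability at least $1-e^{-M}$, the map $GF_{\lambda,h}$ is one to one on $\mathcal A$ and

$$K_FK_I\le\exp(830\,\gamma/\epsilon^2).\tag{7}$$

The proof is in Appendix IV. For a single tree, $\gamma\le1+\ln(d+1)$, so the bound is independent of $k$, $J$ and the ambient dimension. By Corollary 2.5, the number of measurements is optimal up to the factor $1+\epsilon$.

### B. A necessary condition for smooth maps

The next result shows that both the lack of smoothness in (4) and the special design of the polynomials in Theorem 2.3 are unavoidable.

*Theorem 3.2:* Let $M<k_{\max}$, and let $f$ be a $C^1$ map from a neighbourhood of $0$ in $(\mathbb R^J)^V$ into $\mathbb R^M$.

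1. On no neighbourhood of $0$ in $\mathcal A$ does $f$ have a Lipschitz inverse.
2. For almost all linear maps $\Phi$, the map $f+\Phi$ is not one to one on any neighbourhood of $0$ in $\mathcal A$.

The proof is a standard linearisation and is given in Appendix V.

## IV. EXAMPLES

### A. Sparse and jointly sparse signals

*Corollary 4.1:* Let $N\ge2k+1$, and consider the signals in $(\mathbb R^J)^N$ with at most $k$ non-zero blocks. The least number of continuous measurements that is one to one on this set is $(J+1)k$.

*Proof:* Take a forest of $N$ infinite paths, for which $\tau=0$, and restrict Theorem 2.2 to signals supported on the roots. For the converse, apply Theorem 2.4 with $Q=\emptyset$ and with all $v_i$ and $w_i$ chosen among the roots. ■

We include this case for comparison and do not claim the count as new. For $J=1$ it is in essence the van Kampen–Flores theorem, and non-linearity saves nothing. For general $J$, the number $(J+1)k$ also appears in the related setting of [13, Theorem B].

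### B. Rooted sub-trees of a finite tree

*Corollary 4.2:* Let $d\ge2$. Consider $J$-channel signals supported on rooted $k$-node sub-trees of a complete $d$-ary tree with $N$ nodes and all leaves on the same level, where $1\le k<(N-1)/d$.

1. The least number of one to one linear measurements is $J(2k-1)$.
2. The least number of one to one continuous measurements is
$$(J+1)k-\lceil k/d\rceil.\tag{8}$$
3. For $0<\epsilon\le1$, any number of measurements that is at least $1+\epsilon$ times (8) allows a distortion of at most $\exp\big(830(1+\ln(d+1))/\epsilon^2\big)$.

*Proof:* Each branch at the root has $(N-1)/d$ nodes. Hence there are two rooted $k$-node sub-trees that share only the root, and $k_{\max}=J(2k-1)$.

In the infinite $d$-ary tree, $|Q|+|\partial Q|=1+d|Q|$, so $\tau=\lceil k/d\rceil$. The upper bounds follow by restricting Theorems 2.2 and 3.1 to the finite tree.

The finite tree has $((N-1)/d-1)/d$ nodes with grandchildren. This integer is at least $k/d$, so a rooted set $Q$ of size $\lceil k/d\rceil$ can be chosen among these nodes. Every node of $\partial Q$ then has a child in the finite tree, and Theorem 2.4 gives the lower bound. ■

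Under the hypotheses of the corollary, some common cases are as follows.

| Model | Linear | Continuous |
|---|---|---|
| Binary tree, real coefficients | $2k-1$ | $\lfloor3k/2\rfloor$ |
| Quad-tree, real coefficients | $2k-1$ | $\lfloor7k/4\rfloor$ |
| Binary tree, complex coefficients ($J=2$) | $4k-2$ | $\lfloor5k/2\rfloor$ |
| Quad-tree, three colour channels | $6k-3$ | $\lfloor15k/4\rfloor$ |

## V. DISCUSSION AND CONCLUSION

With linear measurements, tree structure removes the logarithmic factor needed for stability [4]. It lowers the threshold for uniqueness only from $2k$ to $2k-1$. With continuous measurements the threshold stays at $2k$ for sparse vectors, but it falls to $\lfloor3k/2\rfloor$ for binary trees. Almost all of this saving can be kept with a distortion independent of $k$.

Several questions remain open.

- The bound (7) is far too large for practical use, and we have not tried to optimise it. We do not know whether the distortion must grow as $\epsilon\to0$.
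- We have not given an efficient algorithm for the inverse map.
- For finite forests with leaves close to the roots, the construction applies after the forest is extended, but the lower bound need not match it.

## APPENDIX I
## PROOF OF THEOREM 2.2

Fix $h$ and two rooted sets $T,T'$ of size $k$, possibly equal. Put

$$S=T\cap T',\qquad U=T\cup T',\qquad X=S\cup(U\cap P).$$

Call $u\in U$ *exceptional* if $h$ divides $l(u)+1$ and $u$ has a descendant in $U$ at level $l(u)+h+1$. Let $I$ be the set of non-exceptional nodes of $U\setminus P$ that have a child in $U$.

Let $E=E(T,T')$ be the subspace of those $(\xi,\eta)\in Z$ that vanish outside $U$. Coordinates at nodes outside $V$ are read as zero. Define

$$W=W(T,T')=\Big\{(\xi,\eta)\in E:\ \xi_u=0\text{ for }u\notin X,\quad\sum_{c\in\mathrm{ch}(u)}\eta_c=0\text{ for }u\in I\Big\}.$$

The children of a node off the spine are also off the spine, so the sums are defined. Neither $E$ nor $W$ depends on $\lambda$.

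*Lemma A.1:* We have $\dim W\le\mu+2k/h$. If $h=k$, then $\dim W\le\mu$.

*Proof:* Let $r$ be the number of exceptional nodes. If $h=k$ then $r=0$, because $U$ lies in levels below $k$. In general, assign to an exceptional node $u$ a path of $h$ of its descendants in $U$, at levels $l(u)+1,\dots,l(u)+h$. Paths assigned to different nodes lie in disjoint sub-trees or in disjoint ranges of levels. Hence $r\le|U|/h\le2k/h$.

The sets $T\cap P$ and $T'\cap P$ are initial segments of $P$. By symmetry we may assume that $T\cap P\subseteq T'\cap P$. Then $S\cap P=T\cap P$ and $X\subseteq T'$, so $|X|\le k$. Also,

$$|X|+|U\setminus P|=|S\setminus P|+|U|=2k-|T\cap P|.$$

The equations indexed by $I$ involve disjoint non-empty sets of coordinates of $E$, so they are independent. Therefore

$$\dim W=J|X|+|U\setminus P|-|I|\le(J+1)k-|T\cap P|-|I|.\tag{9}$$

Let $Q$ consist of $T\cap P$ and of all nodes of $T$ that have a child in $T$. The parent of any non-root node of $T$ lies in $Q$. Thus $Q$ is rooted and $T\subseteq Q\cup\partial Q$. The first node of $P$ outside $T$ also lies in $\partial Q$. It follows that $|Q|+|\partial Q|\ge k+1$, so $|Q|\ge\tau$.

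Every node of $Q\setminus P$ is exceptional or belongs to $I$. Hence $|T\cap P|+|I|+r\ge\tau$, and (9) gives $\dim W\le\mu+r$. ■

A vector $z=(\xi,\eta)\in E$ can be moved into $W$ in two steps. First set $\xi$ to zero on $U\setminus X$. Then, for each $u\in I$, subtract $\sum_{c\in\mathrm{ch}(u)}\eta_c$ from the $\eta$-coordinate of one child of $u$ in $U$. This shows that

$$\operatorname{dist}(z,W)^2\le\sum_{u\in U\setminus X}|\xi_u|^2+\sum_{u\in I}\Big(\sum_{c\in\mathrm{ch}(u)}\eta_c\Big)^2.\tag{10}$$

*Lemma A.2:* Let $x$ and $x'$ be supported on $T$ and $T'$ respectively, and put $z=F_{\lambda,h}(x)-F_{\lambda,h}(x')$. Then $z\in E$, and

$$\operatorname{dist}(z,W)\le\frac2\lambda\|z\|,\qquad\|x-x'\|\le\|z\|\le h\,d^h\lambda^{4h}\|x-x'\|.\tag{11}$$

*Proof:* Write $z=(\xi,\eta)$, so that $\xi=x-x'$. A node outside a rooted set has no descendant in that set. Hence $z\in E$.

Let $u\in U\setminus X$. Then $u\notin P$, and $u$ lies in exactly one of $T$ and $T'$. If it lies in $T$, then $x'$ vanishes at every $v\succeq u$, and so $\eta_u=\psi_u(x)\ge\lambda|x_u|=\lambda|\xi_u|$. The other case is symmetric. Thus

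$$|\xi_u|\le|\eta_u|/\lambda.\tag{12}$$

Now let $u\in I$. Every signal supported on $U$ satisfies

$$\psi_u(x)=\lambda|x_u|+\lambda^2\sum_{c\in\mathrm{ch}(u)}\psi_c(x).\tag{13}$$

Indeed, if $h$ does not divide $l(u)+1$, then $H(c)=H(u)$ for all children $c$, and (13) follows from (5). If $h$ divides $l(u)+1$, then $H(u)=l(u)+h+1$. Since $u$ is not exceptional, no descendant of $u$ in $U$ reaches this level, and the cut-offs have no effect.

Subtracting (13) for $x'$ from (13) for $x$ gives

$$\Big|\sum_{c\in\mathrm{ch}(u)}\eta_c\Big|\le\lambda^{-2}|\eta_u|+\lambda^{-1}|\xi_u|.$$

Together with (10) and (12), this yields $\operatorname{dist}(z,W)^2\le3\lambda^{-2}\|z\|^2$.

The bound $\|z\|\ge\|x-x'\|$ is immediate. For the upper bound, consider the matrix in (5) that maps $|x|$ to $\psi(x)$. Its entries are at most $\lambda^{4h-1}$. It has at most $2h$ non-zero entries in each column and at most $2hd^{2h}$ in each row. Its operator norm is therefore at most $2hd^h\lambda^{4h-1}$. Since $\big\||x|-|x'|\big\|\le\|x-x'\|$ and $\lambda\ge3$, the claim follows. ■

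*Lemma A.3:* Let $0<\alpha\le\beta$, and suppose that

$$\|Gz\|\le\beta\|z\|\ \text{ on }E,\qquad\|Gw\|\ge\alpha\|w\|\ \text{ on }W.\tag{14}$$

If $z\in E$ and $\operatorname{dist}(z,W)\le\frac{\alpha}{4\beta}\|z\|$, then $\|Gz\|\ge\frac\alpha2\|z\|$.

*Proof:* Let $w$ be the point of $W$ nearest to $z$. Then

$$\|Gz\|\ge\alpha\|w\|-\beta\|z-w\|\ge\alpha\|z\|-2\beta\|z-w\|\ge\tfrac\alpha2\|z\|.\qquad■$$

*Proof of Theorem 2.2:* Take $h=k$. By Lemma A.1, each of the finitely many subspaces $W(T,T')$ has dimension at most $M$. The maps $G$ that are not injective on a given one form a proper algebraic subset of the space of linear maps. Hence, for almost all $G$, there are $0<\alpha\le\beta$ such that (14) holds for all pairs $T,T'$.

Let $\lambda\ge8\beta/\alpha$. Lemmas A.2 and A.3 give, for all $x,x'\in\mathcal A$,

$$\frac\alpha2\|x-x'\|\le\|GF_{\lambda,h}(x)-GF_{\lambda,h}(x')\|\le\beta h\,d^h\lambda^{4h}\|x-x'\|.\tag{15}$$

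This proves the theorem. ■

## APPENDIX II
## PROOF OF THEOREM 2.3

We keep the subspaces $W$ for $h=k$ and a map $G:Z\to\mathbb R^\mu$ satisfying (14) for all pairs. Only the features change. For $u\notin P$ put

$$q_u=\sum_{v\succeq u}|x_v|^2,\qquad g_u=\prod_{a\preceq u,\ a\notin P}q_a.$$

Define $\tilde F(x)\in Z$ as follows. At a node $u\in P$ its entry is $x_u$. At a node $u\notin P$ its two entries are

$$\lambda^{-2l(u)-1}g_ux_u\qquad\text{and}\qquad\lambda^{-2l(u)}g_u.$$

These are polynomials of degree at most $2k+1$.

The map $\tilde F$ is one to one. If $g_u>0$, the ratio of the two entries determines $x_u$. If $g_u=0$, then $q_a=0$ for some $a\preceq u$, and so $x_u=0$.

Let $x,x'$ lie in the unit ball and be supported on $T,T'$. Put $z=(\xi,\eta)=\tilde F(x)-\tilde F(x')$. The function $g_u$ vanishes on signals supported on a rooted set that omits $u$. Hence $z\in E$. Since $|x_u|,|x'_u|\le1$, the same observation gives (12) for $u\in U\setminus X$.

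Let $u\in I$. Write $g_u=g_u^-q_u$, where $g_u^-=g_p$ if $u$ has a parent $p\notin P$, and $g_u^-=1$ otherwise. Then

$$\sum_{c\in\mathrm{ch}(u)}g_c=g_u(q_u-|x_u|^2)=g_u^-q_u^2-g_u|x_u|^2.$$

For scalars $g,g'$ and vectors $a,a'$ we have the identity

$$g|a|^2-g'|a'|^2=\langle a+a',\,ga-g'a'\rangle-\langle a,a'\rangle(g-g').$$

Apply it once with $(g,a)=(g_u^-,q_u)$ and once with $(g,a)=(g_u,x_u)$. Write $\Delta$ for the difference between the values at $x$ and at $x'$. As $q_u\le1$ and $|x_u|\le1$ on the unit ball, we obtain

$$\Big|\sum_{c}\Delta g_c\Big|\le3|\Delta g_u|+|\Delta g_u^-|+2|\Delta(g_ux_u)|.$$

Multiplying by $\lambda^{-2l(u)-2}$ gives

$$\Big|\sum_c\eta_c\Big|\le(3\lambda^{-2}+\lambda^{-4}+2\lambda^{-1})\|z\|\le\frac6\lambda\|z\|.$$

Since $|I|\le2k$, (10) now yields $\operatorname{dist}(z,W)\le13k\|z\|/\lambda$. For $\lambda\ge52k\beta/\alpha$, Lemma A.3 shows that $Gz\ne0$ whenever $x\ne x'$. So $G\tilde F$ is the required polynomial map.

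For the second statement, first replace each $x_u$ by $x_u/\sqrt{k(1+|x_u|^2)}$. This substitution is analytic and one to one. It preserves supports and sends $\mathcal A$ into the unit ball. ■

## APPENDIX III
## PROOF OF THEOREM 2.4

We use the Borsuk–Ulam theorem [15]: a continuous map from a sphere centred at the origin of $\mathbb R^D$ into $\mathbb R^M$, with $M<D$, takes the same value at some pair of antipodal points.

Consider parameters

$$\omega=(p,a,b)\in(\mathbb R^J)^Q\times(\mathbb R^J)^s\times\mathbb R^s.$$

This space has dimension $D=J|Q|+(J+1)s=(J+1)k-|Q|$. Let $m=m(\omega)$ be the median of the $2s+1$ numbers

$$0,\qquad b_i+|a_i|,\qquad b_i-|a_i|\qquad(1\le i\le s).\tag{16}$$

The function $m$ is continuous. Replacing $\omega$ by $-\omega$ negates the multiset (16), so $m(-\omega)=-m(\omega)$.

For $a_i\ne0$, let $\theta_i(\omega)$ be the point of $[0,1]$ nearest to

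$$\frac12+\frac{b_i-m}{2|a_i|}.$$

For $a_i=0$ put $\theta_i=1/2$. In both cases $\theta_i(\omega)+\theta_i(-\omega)=1$.

Fix a unit vector $e_1\in\mathbb R^J$. Define a signal $x(\omega)$ that equals $p$ on $Q$, has

$$x_{v_0}=(-m)_+\,e_1,\qquad x_{v_i}=\theta_ia_i,\qquad x_{w_i}=(b_i-|a_i|-m)_+\,e_1\qquad(1\le i\le s),$$

and is zero elsewhere. The map $\omega\mapsto x(\omega)$ is positively homogeneous. It is continuous, including at points with $a_i=0$, because $|\theta_ia_i|\le|a_i|$.

*The signal $x(\omega)$ lies in $\mathcal A'$.* Its support is contained in the set formed by

- the nodes of $Q$;
- the node $v_0$, if $0>m$;
- each $v_i$ with $b_i+|a_i|>m$;
- each $w_i$ with $b_i-|a_i|>m$.

This set contains $v_i$ whenever it contains $w_i$, so it is rooted. At most $s$ of the numbers (16) exceed their median, so the set has at most $|Q|+s=k$ elements. It therefore extends to a rooted set of size $k$.

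*Antipodal parameters give different signals.* Suppose that $x(\omega)=x(-\omega)$. The coordinates on $Q$ give $p=0$. For $i\ge1$, the difference of the two signals at $v_i$ is $(\theta_i(\omega)+\theta_i(-\omega))a_i=a_i$, so $a=0$. At $v_0$ we get $(-m)_+=m_+$, so $m=0$. At $w_i$ we then get $(b_i)_+=(-b_i)_+$, so $b=0$. Thus $\omega=0$.

Let $f$ be the map in the theorem. On a sufficiently small sphere, $\omega\mapsto f(x(\omega))$ is continuous and separates every antipodal pair. Hence $M\ge D$. ■

## APPENDIX IV
## PROOF OF THEOREM 3.1

We verify (14) for all pairs $T,T'$, with

$$\beta=6\sqrt\gamma,\qquad\alpha=\beta\rho,\qquad\rho=e^{-36\gamma/\epsilon}.$$

Note that $\gamma\ge1$ and $k\le Jk\le\mu\le M$.

1) *The number of pairs.* Explore a rooted set $T$ of size $k$ with a queue that initially holds the roots. For each node taken from the queue, record whether it lies in $T$, and if so append its children in a fixed order. The record determines $T$. It has exactly $k$ ones and length at most $n+dk$. So there are at most $\binom{n+dk}{k}\le e^{\gamma k}$ rooted sets, and at most $e^{2\gamma M}$ pairs.

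2) *The upper bound.* For a fixed subspace $E$ and $t>0$, the standard Gaussian estimate [16, Theorem II.13] is

$$\Pr\Big(\|G|_E\|>1+\sqrt{\dim E/M}+t\Big)\le e^{-Mt^2/2}.$$

Here $\dim E\le2k(J+1)\le4M$. Take $t=3\sqrt\gamma$ and sum over all pairs. The first inequality of (14) then fails with probability at most $e^{-2\gamma M}$.

3) *The lower bound.* By Lemma A.1 and the choice of $h$,

$$\dim W\le\mu+\epsilon k/2\le(1+\epsilon/2)\mu\le(1-\epsilon/4)M.$$

The unit sphere of $W$ has a $\rho$-net with at most $(3/\rho)^{\dim W}$ points. For a fixed unit vector $w$ and any $r>0$, the Chernoff bound for a chi-squared variable gives

$$\Pr(\|Gw\|\le r)\le(\sqrt e\,r)^M.$$

The probability that $\|Gw\|\le2\beta\rho$ at some point of one of the nets is therefore at most

$$\big(e^{2\gamma}\cdot6\sqrt e\,\beta\cdot\rho^{\epsilon/4}\big)^M\le e^{-2\gamma M}.$$

The last step uses $6\sqrt e\,\beta\le60\sqrt\gamma\le e^{5\gamma}$ and $\rho^{\epsilon/4}=e^{-9\gamma}$. Outside this event and the one in step 2, every unit vector $w$ in every $W$ satisfies $\|Gw\|\ge2\beta\rho-\beta\rho=\alpha$.

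4) *Conclusion.* Condition (14) holds for all pairs with probability at least $1-2e^{-2\gamma M}\ge1-e^{-M}$. Since $\lambda=8\beta/\alpha$, Lemmas A.2 and A.3 give (15) for the present value of $h$. Hence

$$K_FK_I\le h\,d^h\lambda^{4h+1}.$$

Finally, $\ln(hd^h)\le h\gamma\le5\gamma/\epsilon$, $4h+1\le21/\epsilon$ and $\ln\lambda\le39\gamma/\epsilon$. These bounds imply (7). ■

## APPENDIX V
## PROOF OF THEOREM 3.2

Suppose that $\|f(x)-f(x')\|\ge c\|x-x'\|$ with $c>0$ for all $x,x'\in\mathcal A$ near $0$. Apply this to $tx$ and $tx'$, divide by $t$ and let $t\downarrow0$. We obtain $\|Df(0)(x-x')\|\ge c\|x-x'\|$ on all of $\mathcal A$. Theorem 2.1 then forces $M\ge k_{\max}$, which proves the first statement.

For the second statement, choose $T,T'$ such that $U=T\cup T'$ satisfies $J|U|=k_{\max}$. For $z\in(\mathbb R^J)^U$, let $x$ be the restriction of $z$ to $T$, and let $x'$ be the restriction of $-z$ to $U\setminus T$. Then $x,x'\in\mathcal A$ and $x-x'=z$. Put

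$$g(z)=(f+\Phi)(x)-(f+\Phi)(x').$$

We have $g(0)=0$, and $Dg(0)$ is the restriction of $Df(0)+\Phi$ to $(\mathbb R^J)^U$. For almost all $\Phi$ this restriction is onto $\mathbb R^M$. By the implicit function theorem, the zero set of $g$ near $0$ is then a manifold of dimension $k_{\max}-M\ge1$. It contains arbitrarily small $z\ne0$, and each of these gives two different signals with the same measurements. ■
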